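# One Mann matrix approximates, in density, the fixed points of all smooth compact self-maps of bounded closed convex sets in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single nonnegative regular averaging matrix is shown to drive the residuals of Mann's iteration to zero in Cesàro mean for every operator that maps a bounded closed convex subset of a Hilbert space into itself and is nonexpansive up to a finite-rank term. For every continuously differentiable compact self-map of such a set, the iterates therefore approach the fixed point set in norm along a set of indices of density one. For the operators whose increments are dominated by a given bounded linear operator, a matrix with the residual property exists if and only if the essential norm of that operator is at most one. Cesàro convergence cannot be replaced by ordinary convergence. No rate is obtained.

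## 1. INTRODUCTION

Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $\mathcal H$ and let $T\colon C\to C$. By Schauder's theorem, $T$ has a fixed point if it is continuous and compact. Mann [15] proposed to reach such points by a summability method:

$$(\forall n\in\mathbb N)\quad x_{n+1}=T\overline x_n,\quad\text{where}\quad \overline x_n=\sum_{j=0}^n\alpha_{n,j}x_j\quad\text{and}\quad x_0\in C. \tag{1}$$

Here $A=[\alpha_{n,j}]$ is an *averaging matrix*: it is nonnegative and lower triangular, its rows sum to $1$, and its columns tend to $0$.

This plan succeeds on an interval [2, 15]. In higher dimensions, the theory has relied on metric assumptions, such as nonexpansiveness or pseudocontractivity [11]. It has mostly dealt with *segmenting* matrices, for which $\overline x_{n+1}$ lies between $\overline x_n$ and $T\overline x_n$, and these can fail in the plane [5]. Combettes and Pennanen [7] removed the segmenting condition for a class of quasi-nonexpansive operators and argued that general averages can suppress zig-zagging and spiralling. Later work covers affine weights [6], optimal bounds for nonexpansive operators [8], and stability regions for linear maps [9]. For a Lipschitz constant $L>1$, the minimax-optimal Halpern bounds of [3] tend to $(1-1/L)\operatorname{diam}C$ rather than to $0$. The simplicial and homotopy methods [13, 19] need no contractivity, but they choose their steps by inspecting the values of $T$.

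The present paper returns to Mann's original aim. We prove that there is **one** averaging matrix such that

$$\frac1N\sum_{n<N}\|T\overline x_n-\overline x_n\|\to0 \tag{2}$$

for all $\mathcal H$, $C$, $x_0$, and all $T$ satisfying

$$(\forall (x,y)\in C^2)\quad\|Tx-Ty\|\le\|x-y\|+\|\Lambda(x-y)\| \tag{3}$$

for some bounded linear $\Lambda$ of finite rank. The rank and the norm of $\Lambda$ are arbitrary. The same matrix works for every $C^1$ compact operator, even one whose fixed points are all repelling. We also determine the limits of this phenomenon. For the class $\|Tx-Ty\|\le\|\Lambda(x-y)\|$, with $\Lambda$ a given bounded operator, some matrix yields (2) exactly when $\|\Lambda\|_{\rm ess}\le1$. Moreover, no matrix makes the residuals tend to $0$ in the ordinary sense for all smooth self-maps of a disc. These are existence results, and no practical algorithm is claimed.

By duality, it is enough to treat a random operator. This leads to a fixed point problem for a superposition operator on a convex subset of $L^2$ that need not be compact or decomposable (see [17] for such problems on sets with more structure). The proof borrows minimal invariant sets from [14], the principle that order-preserving flows have stable equilibria from [10], a minimal rank argument from the theory of operator semigroups [18], generic nondegeneracy from [21], and two-norm estimates of the kind used in [12].

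Section 2 solves the fixed point problem in $L^2$. The matrix is constructed in Section 3. Section 4 contains the applications and the negative results.

## 2. REGULAR FAMILIES OF OPERATORS

In this section $\mathcal H$ is separable. An operator-valued map $M$ is *$*$-continuous* if $M$ and $M^*$ are strongly continuous. Spectra refer to complexifications, and $\operatorname{spr}$ denotes the spectral radius.

**DEFINITION 2.1.** The set $\mathfrak F$ of *formulas* is the smallest set of expressions that contains the symbol $\mathsf x$ and is closed under $F\mapsto \mathsf TF$ and under rational convex combinations. The value of $F$ for an operator $T$ and a point $x$ is written $F(T,x)$.

The set $\mathfrak F$ is countable. If $T$ is continuous, the closure of $\{F(T,x)\}_{F\in\mathfrak F}$ is the smallest closed convex $T$-invariant set containing $x$.

**DEFINITION 2.2.** A *regular family* over a compact metric space $\Omega$ consists of a compact set $\mathbb K\subset\Omega\times\mathcal H$ with nonempty convex sections $K_\omega$, maps $T_\omega\colon K_\omega\to K_\omega$ that are jointly continuous on $\mathbb K$, and bounded linear operators $J_\omega(x)$ on $\mathcal H$ that are $*$-continuous on $\mathbb K$, such that:

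- (R1) $T_\omega y-T_\omega x=\overline J_\omega(x,y)(y-x)$, where $\overline J_\omega(x,y)=\int_0^1J_\omega(x+t(y-x))\,dt$.
- (R2) $\|J_\omega(x)(\mathrm{Id}-\Pi)\|\le\kappa$ on $\mathbb K$, for some $\kappa<1$ and some orthogonal projector $\Pi$ of finite rank.
- (R3) $\mathrm{Id}-J_\omega(p)$ is injective whenever $T_\omega p=p$.

By (R2), $\mathrm{Id}-J_\omega(p)$ is Fredholm of index $0$, so (R3) makes it invertible. Note that (R2) persists when $\Pi$ is enlarged. For a selection $f$ of $(K_\omega)$, we set $(\mathbf Tf)(\omega)=T_\omega f(\omega)$.

**LEMMA 2.3.** *Let $M$ be $*$-continuous on a compact metric space, with $\|M(z)(\mathrm{Id}-\Pi)\|\le\kappa<1$ for an orthogonal projector $\Pi$ of finite rank. Then:*

(i) *$M(z_1)\cdots M(z_n)$ is the sum of a norm-continuous function of $(z_1,\dots,z_n)$ and an operator of norm at most $\kappa^n$.*

(ii) *If $\operatorname{spr}M(z_0)<1$, there is $\vartheta<1$ such that $\|M(z_1)\cdots M(z_n)\|=O(\vartheta^n)$, uniformly for $z_1,\dots,z_n$ in a neighborhood of $z_0$.*

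(iii) *The spectral values of $M(z)$ of modulus greater than $\kappa$ are isolated eigenvalues of finite multiplicity, and $\{z\mid\operatorname{spr}M(z)>1\}$ is open.*

*Proof.* Put $N=M(\mathrm{Id}-\Pi)$. (i): Expand the product using $M=M\Pi+N$. Every term containing a factor $M\Pi$ is norm-continuous. (ii): Choose $m$ with $\|M(z_0)^m\|+2\kappa^m<1/2$. By (i), products of $m$ factors with parameters near $z_0$ have norm at most $1/2$. (iii): For $|\lambda|>\kappa$, the operator $\lambda-M$ is Fredholm of index $0$. It is singular exactly when the determinant of $\mathrm{Id}-\Pi(\lambda-N)^{-1}M\Pi$ on $\operatorname{ran}\Pi$ vanishes. This determinant is holomorphic in $\lambda$, jointly continuous, and tends to $1$ at infinity. Apply Hurwitz's theorem. ∎

Fix a regular family and a point $\omega_0$. Through Proposition 2.8, the symbols $K,T,J$ without subscript refer to $\omega_0$, and $\mathcal H_0=\overline{\operatorname{span}}(K-K)$. The difficult situation is the following.

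**CONDITION 2.4.**

(a) *Each $J(x)$ maps into $\mathcal H_0$ and vanishes on $\mathcal H_0^\perp$.*

(b) *The only closed subspaces of $\mathcal H_0$ invariant under all the $J(x)$ are $\{0\}$ and $\mathcal H_0$.*

(c) *$\operatorname{spr}J(p)>1$ for every $p\in\operatorname{Fix}T$.*

By (c), compactness, and Lemma 2.3(iii), there is $\eta\in\,]0,1[$ such that

$$z\in(1-\eta)Tz+\eta K\quad\Rightarrow\quad\operatorname{spr}\big((1-\eta)J(z)\big)>1. \tag{4}$$

**LEMMA 2.5.** *Under Condition 2.4, the only closed convex cones in $\mathcal H_0$ invariant under all the $J(x)$ are $\{0\}$ and $\mathcal H_0$.*

*Proof.* We work in $\mathcal H_0$. Let $W$ be another such cone. By (b), $W\cap(-W)=\{0\}$ and $W-W$ is dense. Fix $\kappa'\in\,]\kappa,1[$. The vectors $J(x)\Pi w$, with $x\in K$ and $\|w\|\le1$, form a relatively compact set. Take a finite $(\kappa'-\kappa)$-net for it consisting of differences of elements of $W$, and let $e$ be the sum of all these elements. For $\|w\|\le1$ we then have

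$$(1-\eta)J(x)w=w_1+w_2,\quad\text{where}\quad e\pm w_1\in W\quad\text{and}\quad\|w_2\|\le\kappa'. \tag{5}$$

Choose $a,b\in K$ and $\gamma>0$ such that $e'=(b-a)/\gamma$ satisfies $\|e-e'\|\le(1-\kappa')/2$. For $s\in[0,1]$, let $x(\cdot,s)$ solve

$$\dot x=(1-\eta)Tx+\eta\big(a+s(b-a)\big)-x,\qquad x(0)=a.$$

Picard iteration on the variation of constants formula gives a global solution in $K$. Let $U(t,\tau)$ be the evolution operator of $\dot h=((1-\eta)J(x)-\mathrm{Id})h$. It preserves $W$ and satisfies

$$U(t,\tau)=\mathrm e^{\tau-t}\,\mathrm{Id}+\int_\tau^t\mathrm e^{\tau-\sigma}\,U(t,\sigma)(1-\eta)J(x(\sigma))\,d\sigma. \tag{6}$$

Applying (R1) to difference quotients gives

$$\dot x(t)=U(t,\tau)\dot x(\tau),\qquad\partial_sx(t)=\eta\gamma\int_0^tU(t,\tau)e'\,d\tau. \tag{7}$$

For $\ell$ in the dual cone of $W$ with $\|\ell\|\le1$, put

$$m_\ell=\int_0^t\|U(t,\tau)^*\ell\|\,d\tau,\qquad j_\ell=\int_0^t\langle\ell\mid U(t,\tau)e\rangle\,d\tau.$$

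Inserting (5) in (6) and integrating in $\tau$ gives $(1-\kappa')m_\ell\le1+j_\ell$. Hence, by (7),

$$j_\ell\le\frac{\langle\ell\mid\partial_sx(t)\rangle}{\eta\gamma}+\frac{1+j_\ell}2 .$$

Let $(\ell_i)_{i\ge1}$ be dense in the unit ball of the dual cone. These vectors separate points, since $W$ is pointed. Take $\ell=\sum2^{-i}\ell_i$. For each $t$, the mean value theorem provides $s_t$ with $\langle\ell\mid\partial_sx(t,s_t)\rangle\le\operatorname{diam}K$. At $s=s_t$, therefore, $j_\ell$ is bounded independently of $t$. So is each $m_{\ell_i}$, because $j_{\ell_i}\le2^ij_\ell$.

By (7), $t\,|\langle\ell_i\mid\dot x(t,s_t)\rangle|\le m_{\ell_i}\operatorname{diam}K$. Since $\dot x$ lies in the compact set $K-K$, it follows that $\dot x(t,s_t)\to0$. Gronwall's inequality, applied backward in time, then gives a sequence $t\to+\infty$ along which $x(t-\tau,s_t)$ converges to a constant $z$, locally uniformly in $\tau\geq0$. This point satisfies $z\in(1-\eta)Tz+\eta K$. With $B=(1-\eta)J(z)$, Fatou's lemma yields

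$$(\forall v\in\mathcal H_0)(\forall i\geq1)\quad\int_0^{+\infty}|\langle\ell_i\mid\mathrm e^{\tau(B-\mathrm{Id})}v\rangle|\,d\tau<+\infty.$$

Thus $B$ has no real eigenvalue greater than $1$. However, an operator that preserves a closed pointed cone with dense span, and whose spectral radius exceeds its essential spectral radius, has its spectral radius as an eigenvalue [16]. This contradicts (4). ∎

Still under Condition 2.4, let $(b_i,t_i)_{i\ge1}$ enumerate the product of a countable dense subset of $K$ with $\{1/2,1/3,\dots\}$. Set

$$\Phi_0=T,\quad\lambda_0=1-\eta,\qquad\Phi_i(x)=T((1-t_i)b_i+t_ix),\quad\lambda_i=2^{-i}\eta.$$

Schauder's theorem gives $c\in K$ with $c=\sum_{i\ge0}\lambda_i\Phi_i(c)$. Hence there are points $c_i\in K$ such that each of the maps

$$\Psi_i=\lambda_i\Phi_i+(1-\lambda_i)c_i$$

fixes $c$. Their derivatives at $c$ are $D_0=\lambda_0J(c)$ and $D_i=\lambda_it_iJ((1-t_i)b_i+t_ic)$. By (4), $\operatorname{spr}D_0>1$.

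Let $\mathcal G_n$ be the convex hull of $0$ and of all products of at least $n$ factors $D_i$. The next lemma shows that convex operations can produce gains of either sign and of any size.

**LEMMA 2.6.** *Suppose that Condition 2.4 holds. Let $p\in\operatorname{Fix}T$ and $B=J(p)$. Let $P$ be the Riesz projector of $B$ for the eigenvalues of modulus at least $1$, and let $Q=(\mathrm{Id}-B)^{-1}BP$. Then all real multiples of $P$ and of $Q$ lie in the norm closure of every $\mathcal G_n$.*

*Proof.* We work in $\mathcal H_0$. Let $\mathcal R$ be the convex cone of finite-rank operators $X$ such that $tX\in\overline{\mathcal G_n}$ for all $t>0$ and $n\geq1$. By Lemma 2.3(iii), $D_0^n/\|D_0^n\|$ has a norm cluster point of finite rank. Since $\|D_0^n\|\to+\infty$, this is a nonzero element of $\mathcal R$.

The cone $\mathcal R$ is stable under multiplication on either side by the $D_i$. Each $J(x)$ is a $*$-strong limit of positive multiples of the $D_i$, and such limits become norm limits after multiplication by a finite-rank operator. Hence $\mathcal R$ is stable under multiplication by the convex cone $\mathcal C$ generated by $\mathrm{Id}$ and the products of the $J(x)$. By Lemma 2.5, $\mathcal Cv$ is dense for every $v\ne0$.

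Take $X\in\mathcal R$ of least positive rank and $v$ with $Xv\neq0$. The convex set $X\mathcal CXv$ is dense in the finite-dimensional space $\operatorname{ran}X$, hence equal to it. Choose $Y\in\mathcal C$ with $XYXv=-Xv$. Then $X+XYX\in\mathcal R$ vanishes on $\ker X$ and at $v$, so it is $0$ by minimality. Therefore $\mathcal I=\mathcal R\cap(-\mathcal R)$ is a nonzero two-sided ideal of the norm-closed algebra $\mathcal A$ generated by $\mathcal C$.

By Runge's theorem, $P\in\mathcal A$. The finite-dimensional algebra $P\mathcal AP$ acts faithfully and irreducibly on $\operatorname{ran}P$, so it is simple. Its ideal $P\mathcal IP$ is nonzero, since $\mathcal Av$ is dense for every $v\ne0$. Thus $P\mathcal AP\subset\mathcal I$. Both $P$ and $Q$ belong to $P\mathcal AP$. ∎

Composing many approximate amplifiers accumulates errors. The next lemma removes this accumulation by a correction step.

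**LEMMA 2.7.** *Let $\mathcal D$ be a symmetric convex subset of a normed space, let $P$ be a linear projector of norm $\beta\ge1$, and let $\rho,\delta>0$. Suppose that, for every $s\in\mathcal D$ with $\|s\|\le\rho/(32\beta)$, some $s'\in\mathcal D$ satisfies $\|s'-16Ps\|\le\delta\|s\|$. Put $\rho_1=\rho/(64\beta^2)$. If $\delta$ is small enough in terms of $\beta$ alone, then*

$$(\forall M>0)(\forall s\in\mathcal D)\quad M\|s\|\le\rho_1\ \Rightarrow\ (\exists\,w\in\mathcal D)\ \ \|w-MPs\|\le\sqrt\delta\,M\|s\|.$$

*Proof.* Implied constants depend only on $\beta$. Applying the hypothesis to $as/16$ gives a *basic step* of gain $a\in\,]0,16]$, with error at most $\delta\|s\|$, whenever $a\|s\|\le\rho/(2\beta)$. This settles $M\le16$.

Assume the claim for some $M\ge1$, and let $2M\|s\|\le\rho_1$. A basic step gives $s_1=Ps+O(\delta\|s\|)$ in $\mathcal D$. The claim for $M$, followed by a basic step of gain $4$, gives $w_1\in\mathcal D$ with

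$$w_1=4MPs+O(\sqrt\delta M\|s\|),\qquad(\mathrm{Id}-P)w_1=O(\delta M\|s\|).$$

The vector $e=\frac12\big(s_1-w_1/(4M)\big)$ lies in $\mathcal D$ and has norm $O(\sqrt\delta\|s\|)$. The claim for $M$, followed by a basic step of gain $8$, gives $w_2=8MPe+O(\delta M\|s\|)$ in $\mathcal D$. The choice of $\rho_1$ makes these basic steps admissible. Now

$$\tfrac12(w_1+w_2)=2MPs_1+\tfrac12(\mathrm{Id}-P)w_1+O(\delta M\|s\|)=2MPs+O(\delta M\|s\|).$$

For small $\delta$, this is the claim for $2M$. ∎

**PROPOSITION 2.8.** *Let $\mathcal S$ be a set of continuous selections of a regular family, closed under $\mathbf T$ and rational convex combinations, whose values at $\omega_0$ are dense in $K$. Suppose that either $\operatorname{spr}J(p)\le1$ for some $p\in\operatorname{Fix}T$, or Condition 2.4 holds. Then, for some compact neighborhood $E$ of $\omega_0$, the closure $\mathcal S_E$ of $\mathcal S$ in $C(E;\mathcal H)$ contains a fixed point of $\mathbf T$.*

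*Proof.* The set $\mathcal S_E$ is convex and $\mathbf T$-invariant. Norms of selections are supremum norms on $E$.

In the first case, (R3) gives $\operatorname{spr}\frac12(\mathrm{Id}+J(p))<1$. Put $r_n=\mathbf Tf_n-f_n$ and $f_{n+1}=f_n+r_n/2$. Then $r_{n+1}=\frac12(\mathrm{Id}+\overline J_\omega(f_n,f_{n+1}))r_n$. Take $f_0\in\mathcal S$ with $f_0(\omega_0)$ close to $p$, and take $E$ small. By Lemma 2.3(ii) and induction, $f_n$ stays near $p$ and $r_n\to0$ geometrically. The limit of $(f_n)$ is the required fixed point.

Now suppose that Condition 2.4 holds. For $\varepsilon\in\,]0,1[$, Schauder's theorem gives $z_\varepsilon=(1-\varepsilon)Tz_\varepsilon+\varepsilon c$ in $K$. Let $p\in\operatorname{Fix}T$ be a cluster point of $z_\varepsilon$ as $\varepsilon\to0$, and take $B,P,Q$ from Lemma 2.6. Enlarge $\Pi$ so that $Q=Q\Pi$. The operators

$$M(\omega,x,y,\varepsilon)=(1-\varepsilon)\overline J_\omega(x,y)(\mathrm{Id}+Q)-Q \tag{8}$$

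satisfy the hypotheses of Lemma 2.3. At $(\omega_0,p,p,0)$ they equal $B(\mathrm{Id}-P)$, which has spectral radius less than $1$. Fix a neighborhood $\mathcal U$ of this parameter and a number $\vartheta$ as in Lemma 2.3(ii). Below, $\delta\le1/4$ is a small positive number, and implied constants do not depend on $\delta,\rho,\varepsilon,E$, or $n$.

*Step 1: approximate linear operations.* Let $X\in\{\pm32P,\pm2Q\}$. Choose $m$ with $2\kappa^m\le\delta/3$ and an element of $\mathcal G_m$ within $\delta/3$ of $X$. It is the derivative at $c$ of a convex combination of the constant $c$ and of compositions of the $\Psi_i$. In this expression, replace $T$ by $\mathbf T$, and replace each of the finitely many constants by a member of $\mathcal S$ whose value at $\omega_0$ is close to it. This defines $G_X\colon\mathcal S_E\to\mathcal S_E$.

Put $\mathcal N=\{u\in\mathcal S_E\mid\|u-c\|\le\rho\}$. By (R1) and Lemma 2.3(i), if $\rho\leq 1$, the errors in the constants, and $E$ are small enough, then

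$$(\forall(u,v)\in\mathcal N^2)\quad\|G_Xu-G_Xv-X(u-v)\|\le\delta\|u-v\|. \tag{9}$$

Fix such a $\rho$ for all four operators $X$. The original expressions fix $c$. After improving the constants, we can therefore choose $q\in\mathcal S$ such that $\|q-c\|\le\delta\rho$ and $\|G_Xq-c-X(q-c)\|\le\delta\rho/2$ on every sufficiently small $E$. Then (9) gives

$$(\forall u\in\mathcal N)\quad\|G_Xu-c-X(u-c)\|\le2\delta\rho. \tag{10}$$

*Step 2: arbitrary gain on a fixed neighborhood.* Let $\mathcal D=\mathcal N-\mathcal N$ and $\Gamma(u,v)=\frac12(G_{32P}u+G_{-32P}v)$. If $u,v\in\mathcal N$ and $\|u-v\|\le\rho/(32\|P\|)$, then $\Gamma(u,v)$ and $\Gamma(v,v)$ lie in $\mathcal N$ by (10). By (9), their difference is within $\delta\|u-v\|$ of $16P(u-v)$. Thus Lemma 2.7 applies to $\mathcal D$.

Taking convex combinations with $q$ shows that $\sigma(\mathcal S_E-\mathcal S_E)\subset\mathcal D$ for some $\sigma>0$. Let $\varepsilon>0$ and $r\in\mathcal S_E-\mathcal S_E$, with $\|r\|\le\varepsilon\rho_1$. Lemma 2.7, with $s=\sigma r$ and gain $1/(\sigma\varepsilon)$, gives $u,v\in\mathcal N$ with $u-v=Pr/\varepsilon+O(\sqrt\delta\rho_1)$. By (10), the element $g=\frac12(G_{2Q}u+G_{-2Q}v)$ of $\mathcal S_E$ satisfies

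$$g=q+Qr/\varepsilon+O(\sqrt\delta\rho_1). \tag{11}$$

*Step 3: convergence.* Put $\gamma=\sqrt\delta\rho_1$ and $\varepsilon_n=(1-\gamma)^n\varepsilon_0$. For small $\delta$ we have $1-\gamma\ge(1+\vartheta)/2$. Given $f_n\in\mathcal S_E$, let

$$r_n=(1-\varepsilon_n)\mathbf Tf_n+\varepsilon_nq-f_n.$$

As long as $\|r_n\|\le\varepsilon_n\rho_1$, take $g_n$ from (11) and set $f_{n+1}=(1-\varepsilon_n)\mathbf Tf_n+\varepsilon_ng_n\in\mathcal S_E$. By (R1) and (8),

$$f_{n+1}-f_n=(\mathrm{Id}+Q)r_n+O(\gamma\varepsilon_n),\qquad r_{n+1}=M(\omega,f_n,f_{n+1},\varepsilon_n)r_n+O(\gamma\varepsilon_n).$$

The total displacement of the $f_n$ is thus $O(\varepsilon_0/\sqrt\delta)$. Having fixed $\delta$ and $\rho$, choose $\varepsilon_0$ small with $z_{\varepsilon_0}$ close to $p$. Then choose $f_0\in\mathcal S$ with $f_0(\omega_0)$ close to $z_{\varepsilon_0}$, and finally shrink $E$. In this way $\|r_0\|\le\gamma\varepsilon_0$ and all the parameters of $M$ stay in $\mathcal U$. Consequently,

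$$\|r_{n+1}\|=O\Big(\gamma\sum_{j\le n}\vartheta^{n-j}\varepsilon_j\Big)=O(\sqrt\delta\,\rho_1\varepsilon_{n+1}).$$

If $\delta$ was chosen small enough, this is at most $\rho_1\varepsilon_{n+1}$, and the construction continues indefinitely. The sequence $(f_n)$ converges uniformly to a fixed point of $\mathbf T$. ∎

**THEOREM 2.9.** *Consider a regular family over $\Omega$ and a finite Borel measure $\mu$ on $\Omega$. Every nonempty closed convex $\mathbf T$-invariant set $\mathcal K\subset L^2(\mu;\mathcal H)$ of selections contains a fixed point of $\mathbf T$.*

*Proof.* By weak compactness and Zorn's lemma, we may assume that $\mathcal K$ is minimal. Take $f\in\mathcal K$ and enumerate the selections $F(\mathbf T,f)$, $F\in\mathfrak F$, as $(f_i)$. Replace $K_\omega$ by the closure of $\{f_i(\omega)\}$. It suffices to show that $K_\omega$ is almost everywhere a singleton. Suppose not, and consider only those $\omega$ for which $\mathcal H_\omega=\overline{\operatorname{span}}(K_\omega-K_\omega)\ne\{0\}$. By (R1), $\mathcal H_\omega$ is invariant under $J_\omega(x)$ for $x\in K_\omega$. Let $\pi^0_\omega$ be its orthogonal projector.

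*Choice of a quotient.* Call an orthogonal projector $\pi$ *admissible* at $\omega$ if

$$0\ne\pi\le\pi_\omega^0\quad\text{and}\quad(\forall i)\ \ \pi J_\omega(f_i(\omega))(\pi_\omega^0-\pi)=0.$$

This is a Borel condition for the strong topology on projectors, which is Polish. Let $\varphi(\pi)=\sum2^{-j}\|\pi e_j\|^2$, where $(e_j)$ is an orthonormal basis. The measurable projection and selection theorems [4, Ch. III] give measurable admissible fields $\pi^0_\omega\ge\pi^1_\omega\ge\cdots$ such that $\varphi(\pi_\omega^{n+1})$ is within $2^{-n}$ of the infimum of $\varphi$ over the admissible projectors below $\pi_\omega^n$.

If their strong limit is nonzero, call it $\pi_\omega$. It is then a minimal admissible projector, so the operators $\pi_\omega J_\omega(x)\pi_\omega$ have no nontrivial common closed invariant subspace in $\operatorname{ran}\pi_\omega$. If the limit is $0$, then (R2) gives a first $n$ with $\sup_{x\in K_\omega}\|\pi^n_\omega J_\omega(x)\pi_\omega^n\|<1$, and we put $\pi_\omega=\pi_\omega^n$.

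By Lusin's theorem, there is a compact set $\Omega'$ of positive measure on which all the $f_i$, the sets $K_\omega$ (in the Hausdorff metric), and $\pi_\omega$ are continuous. Over $\Omega'$, define

$$K'_\omega=\pi_\omega K_\omega,\qquad T'_\omega(\pi_\omega x)=\pi_\omega T_\omega x,\qquad J'_\omega(\pi_\omega x)=\pi_\omega J_\omega(x)\pi_\omega.$$

*The quotient is regular.* Admissibility and (R1) show that $T'$ is well defined. So is $J'$, since it is determined by the directional derivatives of $T'$ in directions that span a dense subspace of $\operatorname{ran}\pi_\omega$. Property (R1) is inherited. Continuity passes through $(\omega,x)\mapsto(\omega,\pi_\omega x)$, which is a continuous surjection of compact spaces. Property (R2) holds with a slightly larger $\kappa$, because $\|\Pi\pi_\omega(\mathrm{Id}-\Pi')\|$ is uniformly small for a suitable $\Pi'$ of finite rank.

For (R3), a fixed point of $T'_\omega$ lifts to a fixed point $p$ of $T_\omega$, by Schauder's theorem in its fiber. On $\mathcal H_\omega$, the operator $\mathrm{Id}-J_\omega(p)$ is injective and of index $0$, hence onto. Therefore $\mathrm{Id}-J_\omega'(\pi_\omega p)$ is onto, hence injective.

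*Conclusion.* Take $\omega_0$ in the support of $\mu|_{\Omega'}$. By the choice of $\pi_{\omega_0}$, Proposition 2.8 applies to the quotient family and the selections $\pi f_i$. We obtain a set $E$ of positive measure on which a sequence of these selections converges uniformly to a fixed point $p'$ of $\mathbf T'$. The set

$$\{g\in\mathcal K\mid\pi g=p'\text{ a.e. on }E\}$$

is closed, convex, and $\mathbf T$-invariant. It is nonempty by weak compactness, so it equals $\mathcal K$. Thus $\pi_\omega K_\omega$ is a singleton for almost every $\omega\in E$, which contradicts $0\neq\pi_\omega\le\pi_\omega^0$. ∎

## 3. CONVERGENCE ANALYSIS

We now remove the assumptions of smoothness and nondegeneracy.

**DEFINITION 3.1.** An operator $T\colon C\to C$ is of *type* $(\kappa,d,L)$ if there is an orthogonal projector $\Pi$ of rank at most $d$ such that

$$(\forall(x,y)\in C^2)\quad\|Tx-Ty\|^2\le\kappa^2\|x-y\|^2+L^2\|\Pi(x-y)\|^2. \tag{12}$$

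**LEMMA 3.2.** *Suppose that $\|Tx-Ty\|\le\kappa\|x-y\|+\|\Lambda(x-y)\|$ on $C$, where $\kappa<1$ and $\Lambda$ is compact and linear. For every $x\in C$, the closure $K$ of $\{F(T,x)\}_{F\in\mathfrak F}$ is compact.*

*Proof.* Any bounded set splits into finitely many pieces whose images under $\Lambda$ have arbitrarily small diameter. Since $K=\overline{\operatorname{conv}}(\{x\}\cup T(K))$, Kuratowski's measure of noncompactness $\chi$ satisfies $\chi(K)=\chi(T(K))\le\kappa\chi(K)$. ∎

**PROPOSITION 3.3.** *Let $d\in\mathbb N$, $L>0$, and $\theta\in\,]0,1[$. There are formulas $F_1,\dots,F_m$ such that, for all $\mathcal H$ and $C$, every $T\colon C\to C$ of type $(1+\theta,d,L)$, and every $x\in C$,*

$$\frac1m\sum_{i=1}^m\|TF_i(T,x)-F_i(T,x)\|\le3\theta\operatorname{diam}C.$$

*Proof.* We may assume that $x=0$, that $\operatorname{diam}C=1$, and, after enlarging $\mathcal H$, that $\Pi$ has rank $d$.

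*Step 1: duality.* Consider families $(e_1,\dots,e_d,(v_F)_{F\in\mathfrak F})$ in a Hilbert space with the following properties:

- the $e_j$ are orthonormal, $v_{\mathsf x}=0$, and $\|v_F-v_G\|\le1$;
- $F\mapsto v_F$ respects convex combinations;
- $v_F\mapsto v_{\mathsf TF}$ satisfies (12), with $\kappa=1+\theta$ and $\Pi$ the projector onto the span of the $e_j$.

Their Gram matrices form a compact metrizable space $\Omega$ in the product topology. The functions $R_F=\|v_{\mathsf TF}-v_F\|$ are continuous on $\Omega$. We shall prove that every Borel probability measure $\mu$ on $\Omega$ satisfies

$$\inf_{F\in\mathfrak F}\int R_F\,d\mu\le2\theta. \tag{13}$$

By the Hahn–Banach theorem, the convex hull of the $R_F$ then meets $\{R\in C(\Omega)\mid\max R<3\theta\}$. Taking rational weights and repeating formulas gives the assertion.

Fix $\mu$. The Gram–Schmidt process realizes the $v_F$ as Borel maps from $\Omega$ to $\ell^2$, with $e_1,\dots,e_d$ the first basis vectors. Enumerate these maps as $(v_i)_{i\ge1}$. Let $C_\omega$ be the closure of $\{v_i(\omega)\}$, let $\mathcal H_\omega$ be its closed span, and let $T_\omega$ be the induced self-map of $C_\omega$. The closure $\mathcal K$ of $\{v_i\}$ in $L^2(\mu;\ell^2)$ is convex and $\mathbf T$-invariant.

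*Step 2: smoothing.* Let $s=(s_i)$ have independent coordinates with a common smooth density $\psi$ compactly supported in $]0,1[$. Put $Z_\omega(s)=\sum2^{-i}s_iv_i(\omega)\in C_\omega$ and $\tau=\theta/(2+L)$. For a second sample $s'$, define

$$S_\omega x=(1-\theta)\,\mathsf E_s\,T_\omega\big((1-\tau)x+\tau Z_\omega(s)\big)+\theta Z_\omega(s'). \tag{14}$$

Then $S_\omega$ is a self-map of $C_\omega$ of type $(1-\theta^2,d,L)$, and $\|S_\omega x-T_\omega x\|\le2\theta$. Since $\mathcal K$ is closed and convex, it is $\mathbf S$-invariant.

Fix $\omega$. The right side of (12) is the square of a Hilbert norm, so Kirszbraun's theorem extends $T_\omega$ to a self-map of $\mathcal H_\omega$ satisfying (12). Then (14) extends $S_\omega$. A translation of $x$ along $v_i(\omega)$ amounts to a translation of $s_i$. The derivative in that direction is therefore obtained by differentiating $\psi$, and it is continuous in $x$. These directions span a dense subspace and $S_\omega$ is Lipschitz. Hence $S_\omega$ has a strongly continuous Gâteaux derivative $J_\omega(x)$ on $\mathcal H_\omega$, which we extend by $0$ on $\mathcal H_\omega^\perp$. For $x\in C_\omega$, it does not depend on the Kirszbraun extension and is strongly Borel in $(\omega,x)$.

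*Step 3: nondegeneracy.* Keep $\omega$ fixed. For large $k$, the space $V=\operatorname{span}\{v_i(\omega)\}_{i\le k}$ is such that $S_\omega$ is a strict contraction in the directions of $\mathcal H_\omega\ominus V$. Condition on $(s_i')_{i>k}$. The component of $Z_\omega(s')$ orthogonal to $V$ is then fixed, while its component $\zeta$ in $V$ has an absolutely continuous law.

Write $x=u+w$, with $u\in V$ and $w\in\mathcal H_\omega\ominus V$. The second component of $x=S_\omega x$ has a unique solution $w(u)$, which is Lipschitz in $u$. The first component becomes $g(u)=\theta\zeta$, with $g\colon V\to V$ Lipschitz and independent of $\zeta$. By Rademacher's theorem and the area formula, for almost every $\zeta$, the map $w$ is differentiable and $Dg$ is invertible at every solution $u$. There $Dg$ is the Schur complement of $\mathrm{Id}-J_\omega(x)$, so the latter is injective.

The set of pairs $(\omega,s')$ for which (R3) fails at some fixed point in $C_\omega$ is analytic, hence universally measurable. By Fubini's theorem, we can fix $s'$ such that (R3) holds for almost every $\omega$.

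*Step 4: renorming.* Let $K_\omega$ be the closure of $\{F(S_\omega,0)\}_{F\in\mathfrak F}$. It is compact by Lemma 3.2. Apply the theorems of Lusin and Scorza Dragoni, the latter after composing with the metric projection onto $K_\omega$. They give a compact set $\Omega_1$, of measure arbitrarily close to $1$, over which:

- (R3) holds and the graph $\mathbb K$ of $(K_\omega)$ is compact;
- the projector onto $\mathcal H_\omega$ is strongly continuous;
- $S$ is continuous and $J$ is strongly continuous on $\mathbb K$.

The projections of $e_1,\dots,e_d$ onto $\mathcal H_\omega$ range over a compact set. Hence $\|J(\mathrm{Id}-\Pi_0)\|\le\kappa_1<1$ on $\mathbb K$ for some coordinate projector $\Pi_0$ of finite rank. Only the continuity of $J^*$ is still missing.

Choose finite-rank coordinate projectors $\Pi_0\le\Pi_1\le\cdots$ increasing to $\mathrm{Id}$ such that, for $j\ge1$ and $(\omega,x)\in\mathbb K$,

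$$\|(\mathrm{Id}-\Pi_j)x\|\le2^{-j},\qquad\|(\mathrm{Id}-\Pi_j)J_\omega(x)\Pi_{j-1}\|\le2^{-j}.$$

Put $t_k(h)^2=\sum_{j\ge k}\|(\mathrm{Id}-\Pi_j)h\|^2$ and $|h|^2=\|h\|^2+t_0(h)^2$. This defines a weighted space $\mathcal H_1$ that is compactly embedded in $\ell^2$. The set $\bigcup_{\omega\in\Omega_1}K_\omega$ is compact in $\mathcal H_1$, with unchanged topology. Minkowski's inequality gives

$$t_{k+1}(Jh)\le\kappa_1t_k(h)+2^{-k}\|h\|. \tag{15}$$

Thus $|Jh|\le\kappa_1|h|+O(\|h\|)$. Since $\|h\|\le|h|/\sqrt k$ on $\ker\Pi_k$, property (R2) holds in $\mathcal H_1$. By (15), the tails of $Jh$ are uniformly small for each $h\in\mathcal H_1$, so $J$ is strongly continuous on $\mathcal H_1$. By compactness of the embedding, $J$ is norm-continuous as an operator from $\mathcal H_1$ to $\ell^2$. Its $\mathcal H_1$-adjoint is therefore continuous on each coordinate vector, hence strongly continuous. So $(\mathbb K,S,J)$ is a regular family in $\mathcal H_1$.

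By Theorem 2.9, the closure of $\{F(\mathbf S,0)\}_{F\in\mathfrak F}$ in $L^2(\Omega_1;\mathcal H_1)$ contains a fixed point $f$ of $\mathbf S$. Each $F(\mathbf S,0)$ lies in $\mathcal K$, so $f$ is a limit in $L^2(\Omega_1;\ell^2)$ of maps $v_F$. Since $\|T_\omega f(\omega)-f(\omega)\|\le2\theta$ and $R_F\le1$, the infimum in (13) is at most $2\theta+1-\mu(\Omega_1)$. This proves (13). ∎

We can now prove the main result.

**THEOREM 3.4.** *Let $(d_k)_{k\ge2}$ be integers with $d_k\ge k$. There is an averaging matrix $A$, with rational entries and finitely supported columns, such that the iterates (1) satisfy (2) for all $\mathcal H$, $C$, and $x_0$ in each of the following cases:*

(i) *$T\colon C\to C$ is of type $(1+1/k,d_k,k)$ for all large $k$.*

(ii) *$T\colon C\to C$ satisfies (3) for some bounded linear $\Lambda$ of finite rank.*

*Proof.* Case (ii) is contained in (i), since $(a+b)^2\le(1+1/k)a^2+(1+k)b^2$.

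Let $F_{k,1},\dots,F_{k,m_k}$ be given by Proposition 3.3 for $(d,L,\theta)=(d_k,k,1/k)$. List these formulas and all their subformulas so that each comes after its own subformulas, and let $l_k$ be the length of the list. Each entry is a rational convex combination of $\mathsf x$ and of expressions $\mathsf TG$, where $G$ is an earlier entry.

The matrix consists of consecutive blocks. If block $k$ begins at row $n_k$, its first $l_k$ rows make $\overline x_n$ run through the listed formulas, evaluated at $(T,x_{n_k})$. This is possible because each required value of $T$ is an earlier iterate. The rest of the block repeats, $q_k$ times, the cycle of the $m_k$ rows that produce $F_{k,1},\dots,F_{k,m_k}$. Choose

$$q_k\ge k\,(l_2+\cdots+l_{k+1}+m_{k+1}).$$

Block $k$ uses only columns $j\ge n_k$, so every column is finitely supported.

If $N$ belongs to block $k+1$, at most a fraction $1/k$ of the indices $n<N$ lie outside complete cycles. For all large $j$, the mean residual over each cycle of block $j$ is at most $3\operatorname{diam}C/j$. All residuals are at most $\operatorname{diam}C$, and (2) follows. ∎

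## 4. APPLICATIONS AND LIMITATIONS

### 4.1. Mean iterations for compact operators

**COROLLARY 4.1.** *Let $A$ be the matrix of Theorem 3.4 with $d_k=k$. Suppose that $T\colon C\to C$ satisfies one of the following:*

(i) *$\|Tx-Ty\|\le\kappa\|x-y\|+\|\Lambda(x-y)\|$ on $C$, where $\kappa<1$ and $\Lambda$ is compact and linear.*

(ii) *$T$ is the restriction of a compact, continuously Fréchet differentiable map defined on an open set containing $C$.*

*Then, for every $x_0\in C$,*

$$\frac1N\sum_{n<N}\operatorname{dist}(x_n,\operatorname{Fix}T)\to0.$$

*In particular, $\operatorname{dist}(x_n,\operatorname{Fix}T)\to0$ along a set of indices of density one, which may depend on $T$ and $x_0$. If $\operatorname{Fix}T=\{p\}$, the Cesàro means of $(x_n)$ converge strongly to $p$.*

*Proof.* In both cases, the iterates stay in a compact convex invariant set $K$ on which (3) holds. For (i), use Lemma 3.2 and approximate $\Lambda$ within $1-\kappa$ by an operator of finite rank. For (ii), take $K=\overline{\operatorname{conv}}(\{x_0\}\cup T(C))$. The derivatives $DT(x)$, $x\in K$, form a norm-compact set of compact operators. Hence $\|DT(x)(\mathrm{Id}-\Pi)\|\le1$ on $K$ for some orthogonal projector $\Pi$ of finite rank, and (3) follows by integration along segments.

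Thus (2) holds. By compactness, for every $\varepsilon>0$ there is $\beta$ such that $\operatorname{dist}(Ty,\operatorname{Fix}T)\le\varepsilon+\beta\|Ty-y\|$ on $K$. This gives the first assertion, and the others follow from it. ∎

Case (i) covers every Hammerstein operator $T=G\circ\Lambda$ that leaves $C$ invariant, with $G$ Lipschitz and $\Lambda$ compact and linear. No monotonicity or smallness is required of $G$.

### 4.2. The essential norm threshold

Write $\|\Lambda\|_{\rm ess}$ for the distance from $\Lambda$ to the compact operators. The counterexample below rests on the failure of endogeny for a recursive tree process [1]. A related obstruction to approximate equilibria appears in [20].

**THEOREM 4.2.** *For a bounded linear operator $\Lambda$ on $\mathcal H$, the following are equivalent:*

(i) *$\|\Lambda\|_{\rm ess}\le1$.*

(ii) *Some averaging matrix yields (2) for every bounded closed convex $C\subset\mathcal H$, every $x_0\in C$, and every $T\colon C\to C$ such that $\|Tx-Ty\|\le\|\Lambda(x-y)\|$ on $C$.*

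(iii) *The same holds with $C$ restricted to compact convex sets.*

*Proof.* (i)⇒(ii): The spectral projector of $(\Lambda^*\Lambda)^{1/2}$ for $]1+1/k,+\infty[$ has finite rank. Apply Theorem 3.4(i) with $d_k$ at least this rank. (ii)⇒(iii) is clear.

(iii)⇒(i): Suppose that $\|\Lambda\|_{\rm ess}>1$. Then $\|\Lambda h\|\ge\lambda\|h\|$ on an infinite-dimensional closed subspace, for some $\lambda>1$. It suffices to defeat a given matrix with a $\lambda$-Lipschitz self-map of a compact convex set in a separable Hilbert space.

Let $V$ be the set of finite words over $\{1,2,3,4\}$. The cube $C=[-1,1]^V$ is compact for the Hilbert norm $\|x\|^2=\sum_v8^{-|v|}x_v^2$. Let $\xi=(\xi_v)$ be independent uniform angles and define

$$(Rx)_v=\cos\Big(\xi_v+\frac\pi2\sum_{i=1}^4x_{vi}\Big).$$

Then $R$ is $\sqrt8\,\pi$-Lipschitz, so $T=(1-t)\mathrm{Id}+tR$ is $\lambda$-Lipschitz for a fixed small $t>0$. Start at $x_0=0$ and write $\xi^v=(\xi_{vu})_{u\in V}$. By induction, for each $n$ there is a function $f$ of finitely many angles such that $(\overline x_n)_v=f(\xi^v)$ for all $v$. Hence

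$$\mathsf E\|T\overline x_n-\overline x_n\|^2=2t^2\|f-g\|_{L^2}^2,\quad\text{where}\quad g(\xi)=\cos\Big(\xi_\varnothing+\frac\pi2\sum_if(\xi^i)\Big).$$

Let $\xi'$ agree with $\xi$ on words of length less than $m$ and be independently resampled elsewhere. Put $\sigma_m(f)=\|f(\xi)-f(\xi')\|_{L^2}$. The difference $\Delta=f(\xi)-f(\xi')$ is a difference of two conditionally independent and identically distributed variables, and $|\Delta|\le2$. Thus $\Delta$ is symmetric and $0\le\mathsf E\cos(\pi\Delta/2)\le1-\sigma_m(f)^2/2$. Integrating first in $\xi_\varnothing$, we obtain $\sigma_0(g)=1$ and

$$\sigma_{m+1}(g)^2=1-\big(\mathsf E\cos(\pi\Delta/2)\big)^4\ge1-\big(1-\sigma_m(f)^2/2\big)^4.$$

Suppose that $\|f-g\|_{L^2}\le1/20$. Then $|\sigma_m(f)-\sigma_m(g)|\le1/10$ for all $m$. Since $1-(7/8)^4>(3/5)^2$, induction gives $\sigma_m(f)\ge1/2$ for all $m$. But $\sigma_m(f)=0$ for large $m$.

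Therefore $\mathsf E\|T\overline x_n-\overline x_n\|^2\ge t^2/200$ for every $n$. By bounded convergence, (2) fails with positive probability. ∎

### 4.3. The mode of convergence

The exceptional indices in Corollary 4.1 cannot be eliminated.

**PROPOSITION 4.3.** *For every averaging matrix, there is a $C^\infty$ self-map $T$ of the closed unit disc in $\mathbb C$, with a unique fixed point, such that the iterates (1) from $x_0=1$ satisfy $T\overline x_n-\overline x_n\not\to0$.*

*Proof.* Choose a smooth $a\colon[0,1]\to\mathbb C\smallsetminus\{1\}$ with $|a|\le2$, $a=2$ on $[0,1/4]$, and $a=-1$ on $[1/2,1]$. Let $U=\{|z|\le1/4\}$. Let $\mathcal B$ be the set of real $C^\infty$ functions $\phi$ supported in $U$ with $\sup|\nabla\phi|<1/2$. It is a Baire space in the $C^\infty$ topology. The map $T_\phi z=a(|z|)z+\phi(z)$ sends the disc into itself. Its only fixed point $p_\phi$ is the real zero of the increasing function $t\mapsto t+\phi(t)$, and $|p_\phi|\le1/8$.

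Suppose that the residuals tend to $0$ for every $\phi$. Then $\overline x_n\to p_\phi$ and $x_n\to p_\phi$. By Baire's theorem, there are $N$ and a nonempty open set $\mathcal O\subset\mathcal B$ on which $\overline x_n\in U$ for all $n\ge N$.

We can choose $\phi\in\mathcal O$ with $\overline x_n\ne p_\phi$ for $n<N$. Indeed, if $j$ is the first offending index, a small bump at $p_\phi$ that vanishes at $\overline x_0,\dots,\overline x_{j-1}$ moves $p_\phi$ slightly and leaves $\overline x_0,\dots,\overline x_j$ unchanged. This need be repeated at most $N$ times.

Now take $\phi'=\phi+\chi\in\mathcal O$, where $\chi\ge0$, $\chi(p_\phi)>0$, and $\chi(\overline x_n)=0$ for $n<N$. The two orbits agree through index $N$. On $U$, the real part of $T_\phi$ increases along horizontal lines. Since the weights are nonnegative, induction shows that $x_n'-x_n$ is real and nonnegative for all $n$. Thus $p_{\phi'}\ge p_\phi$. But $p_\phi+\phi'(p_\phi)>0$ forces $p_{\phi'}<p_\phi$. ∎

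**REMARK 4.4.** Leaving the segmenting class, as advocated in [7], is indispensable here. Let $Tz$ be the projection of $(1+\mathrm i)z$ onto the unit disc. If $|z|\ge1/\sqrt2$, then $|Tz-z|\ge1/\sqrt2$ and every point between $z$ and $Tz$ has modulus at least $1/\sqrt2$. Hence (2) fails from $x_0=1$ for every segmenting matrix, although $T$ satisfies (3).
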